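# Level Lists for Finite Logic Programs with Arbitrary Abstract Constraint Atoms

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we sharpen, for finite programs, the theorem of Son, Pontelli, and Tu that the answer sets of a basic program with arbitrary abstract constraint atoms (c-atoms) are its well-supported models. In a program with $n$ atoms, their theorem leaves $n$ candidates for the level of each atom. We ask how short the lists of candidates can be if they are fixed before the answer set is known.

We answer in terms of the *width* of a program, which counts dependencies running against a given enumeration of the atoms. For a suitable enumeration, the width is at most the directed pathwidth of the positive dependency graph. We prove that, at width $k$, the theorem remains true when each atom must take its level from a fixed list of at most $\min\{n,\,4^k\binom{\lceil\log_2 n\rceil+k}{k}\}$ integers. The lists do not depend on the rules. The result covers both treatments of negation-as-failure, each with its own width, and allows arbitrary c-atoms in heads and bodies.

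For $1\le k\le\log_2 n$, we show that the bound is optimal up to a factor $2^{O(k)}$, even for normal programs and lists tailored to the program. For fixed $k$, the worst-case list size is therefore $\Theta(\log^k n)$. The earlier bounds, based on component size, longest paths, and backdoors, can be linear in $n$ already at width one.

## 1. Introduction and Motivation

The answer set semantics accepts an atom only if it has a non-circular justification. Fages (1994) expressed this requirement through *level mappings*: every true atom receives an integer, and is supported by a rule whose positive body has smaller levels. Many translations of logic programs into propositional logic and difference logic rest on this characterization (see, e.g., Ben-Eliyahu & Dechter, 1994; Janhunen, 2006; Niemelä, 2008).

Abstract constraint atoms (Marek & Remmel, 2004; Marek & Truszczyński, 2004) give a common description of choice constructs, weight constraints, and aggregates. Son, Pontelli, and Tu (2007) defined answer sets for programs with arbitrary c-atoms. Their main theorem extends Fages' characterization to all such programs with elementary heads.

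The level mapping in this theorem varies with the answer set. The proof uses the stages of a fixpoint computation, so an atom may receive any of $n$ levels. If the positive dependency graph is acyclic, on the other hand, one level per atom serves all answer sets. Between these extremes, the number of candidates has been bounded by the size of a strongly connected component, by the longest path in a component, and by a backdoor measure (Eiter, Hecher, & Kiesel, 2021). All three can be linear in $n$ when each atom depends only on earlier atoms and on its immediate successor. This raises the following question: *"how many candidate levels does an atom need when only a few dependencies run backward at any one place?"*

The contributions of this paper, all for finite programs, are the following.

- A strengthening of the theorem of Son et al. For models of width at most $k$, levels can be drawn from fixed lists of size at most $\min\{n,\,4^k\binom{\lceil\log_2 n\rceil+k}{k}\}$. Equivalently, the fixpoint computation can follow a fixed schedule that tests each atom at most that many times (Proposition 5 and Corollary 1).
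- A program-independent family of at most $(k+2)^{2n}$ level mappings, drawn from these lists, that serves all answer sets of width at most $k$ (Proposition 6).
- A lower bound for normal programs. For $1\le k\le\log_2 n$, it places the optimal list size between $(\log_2 n/(16k))^k$ and $(33\log_2 n/k)^k$ (Proposition 7 and Corollary 2).

To our knowledge, the bounds on list size are new even for normal programs.

Section 2 recalls the semantics and the known characterization. Section 3 introduces level lists and width. Section 4 constructs the lists, and Section 5 gives the lower bound. Section 6 compares the results with earlier work, and Section 7 concludes. Appendix A contains the proofs.

## 2. Preliminaries—Answer Sets and Well-Supported Models

We use the semantics of Son et al. (2007) over a finite set $\mathcal A$ of $n\ge2$ atoms. Logarithms are to base 2.

### 2.1 Syntax

A *c-atom* is a pair $A=(A_d,A_c)$, with *domain* $A_d\subseteq\mathcal A$ and *solutions* $A_c\subseteq 2^{A_d}$. Its *complement* is $\bar A=(A_d,2^{A_d}\setminus A_c)$. We identify an atom $a$ with $(\{a\},\{\{a\}\})$ and write $\bot$ for $(\mathcal A,\emptyset)$. A *rule* $r$ has the form
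$$A\leftarrow A_1,\dots,A_u,\ not\ A_{u+1},\dots,not\ A_v,$$
where $A$ and the $A_i$ are c-atoms. We write $head(r)=A$ and $pos(r)=\{A_1,\dots,A_u\}$, and we denote the right-hand side by $body(r)$.

A *program* is a finite set of rules. It is *basic* if every head is an atom or $\bot$. It is *normal* if, in addition, all c-atoms in bodies are atoms. Replacing each $not\ A$ in $P$ by $\bar A$ gives the program $\mathcal C(P)$.

### 2.2 Models and Answer Sets

For $S\subseteq\mathcal A$, we write $S\models A$ if $S\cap A_d\in A_c$, and $S\models not\ A$ otherwise. A *model* of $P$ is a set that satisfies the head of every rule whose body it satisfies.

For $S\subseteq M$, the set $S$ *conditionally satisfies* $A$, written $S\models_M A$, if $I\models A$ whenever $S\subseteq I\subseteq M$. This relation is preserved when $S$ grows inside $M$.

Let $M$ be a model of $P$ and $S\subseteq M$. A rule $r$ *derives $b$ from $S$* if
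$$b\in M\cap head(r)_d,\qquad M\models body(r),\qquad S\models_M A\ \text{ for all }A\in pos(r).$$
Let $T_P(S,M)$ be the set of atoms that rules of $P$ derive from $S$. This operator is monotone in $S$. Its iterates $T_P^i(\emptyset,M)$, starting from $T_P^0(\emptyset,M)=\emptyset$, form an increasing sequence of subsets of $M$.

The model $M$ is an *answer set by reduct* of $P$ if this sequence reaches $M$. It is an *answer set by complement* of $P$ if it is an answer set by reduct of $\mathcal C(P)$.

Son et al. arrive at this operator in several steps. They replace each rule whose head holds in $M$ by the rules $b\leftarrow body(r)$ for $b\in M\cap head(r)_d$, take the reduct, and test the remaining bodies by conditional satisfaction. The result is the operator above, because $M$ is a model and $S\models_M A$ implies $M\models A$.

### 2.3 The Known Characterization

A *level mapping* $\ell$ assigns a positive integer to each atom of $M$. The level of a c-atom is
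$$L(A,M)=\min\Big\{\max_{a\in X}\ell(a)\ \Big|\ X\in A_c,\ X\subseteq M,\ X\models_M A\Big\},$$
where an empty maximum is $0$ and an empty minimum is undefined.

The mapping $\ell$ *weakly well-supports* a model $M$ if each $b\in M$ has a rule $r$ such that

- $b\in head(r)_d$ and $M\models body(r)$, and
- $L(A,M)$ is defined and smaller than $\ell(b)$ for every $A\in pos(r)$.

It *strongly well-supports* $M$ if $r$ can be chosen so that the second condition also holds for $\bar A$, for every $not\ A$ in $body(r)$. For basic programs these are the original definitions. We use them for all programs.

**Proposition 1 (Son et al., 2007, Propositions 5 and 6).** *A model of a basic program is an answer set by reduct (resp. by complement) iff some level mapping weakly (resp. strongly) well-supports it.*

Our proofs do not use Proposition 1, and they yield its finite case.

## 3. Level Lists and the Width of a Program

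**Definition 1 (Level Lists).** A *system of level lists* $\Lambda$ assigns a finite set $\Lambda(a)$ of positive integers to each atom $a$. Its *size* is $\max_a|\Lambda(a)|$. A level mapping $\ell$ *respects* $\Lambda$ if $\ell(a)\in\Lambda(a)$ wherever $\ell$ is defined. The system is *adequate* for $P$ if every answer set by reduct of $P$ is weakly well-supported by a mapping that respects $\Lambda$.

Only the relative order of levels matters in Proposition 1, so it gives the adequate lists $\Lambda(a)=\{1,\dots,n\}$. Much shorter lists may exist.

**Example 1.** Let $P_1$ consist of the cycle $p_2\leftarrow p_1,\ \dots,\ p_m\leftarrow p_{m-1},\ p_1\leftarrow p_m$ and, for $1\le i\le m$, the rules
$$(\{s_i\},\{\emptyset,\{s_i\}\})\leftarrow\qquad\qquad p_i\leftarrow s_i.$$
Depending on the answer set, $p_i$ enters the fixpoint computation at any of $m$ stages. Yet the lists $\Lambda(s_i)=\{1\}$ and $\Lambda(p_i)=\{i+1,\ m+i+1\}$ are adequate. Choose a true atom $s_j$, and give $p_i$ the smaller level if $i\ge j$ and the larger one otherwise. This is the labeling of a directed ring given by Mertzios, Michail, and Spirakis (2019). □

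To measure recursion, we first specify which atoms a c-atom relies on. A *reason* for $A$ in $M$ is an inclusion-minimal set $X\subseteq M$ with $X\models_M A$.

**Definition 2 (Dependency).** Let $M$ be a model of $P$. A triple $(a,A,b)$ is a *dependency* in $M$ if $a$ belongs to a reason for $A$ in $M$, and some $r\in P$ satisfies $A\in pos(r)$, $M\models body(r)$, and $b\in M\cap head(r)_d$. We call $a$ its *source* and $b$ its *target*.

Fix an enumeration of $\mathcal A$ and identify each atom with its number in $\{1,\dots,n\}$. A dependency $(a,A,b)$ *descends across the cut* $c$ if $b\le c<a$.

**Definition 3 (Width).** The *width* of a model $M$ of $P$ is the largest size of a set of dependencies in $M$ that descend across a common cut and have pairwise distinct sources, pairwise distinct c-atoms, and pairwise distinct targets. The program has width at most $k$ if all its models do.

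The width can be bounded without inspecting models. The *positive dependency graph* $G_P$ has an edge $a\to b$ if there are a rule $r$, a c-atom $A\in pos(r)$, and a solution $X\in A_c$ such that $X\setminus\{a\}\notin A_c$ and $b$ occurs in a solution of $head(r)$. For normal programs this is the usual graph.

A digraph has *directed pathwidth* at most $k$ if its vertices can be enumerated so that, for every $c$, at most $k$ vertices $b\le c$ receive an edge from a vertex $a>c$. This is the vertex separation form of the definition (Yang & Cao, 2008).

**Proposition 2.** *If an enumeration witnesses that $G_P$ has directed pathwidth at most $k$, then $P$ has width at most $k$ under that enumeration.*

**Example 2.** Obtain $P_2$ from $P_1$ by replacing the cycle with the rules $p_i\leftarrow A_i$. Here $A_i$ states that the sum of the integers $w_{ij}$, over all true $p_j$ with $j\ne i$, is at least $1$. We require only that $w_{ij}\le0$ for $j\ge i+2$, so the aggregates may be non-convex and have large domains.

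Enumerate the $s_i$ first and then $p_1,\dots,p_m$. Every backward edge has the form $p_{i+1}\to p_i$, so the width is at most one. If all weights with $j\le i+1$ are positive, then the $p_i$ form one strongly connected component. This component has a Hamiltonian path, and its underlying undirected graph is complete. □

The width can also be far smaller than the directed pathwidth. If all descending dependencies pass through one shared c-atom, the width is at most one, although $G_P$ may be a complete digraph.

## 4. Short Level Lists: A Supersequence Based Approach

The construction has two steps. We show that an answer set of small width can be derived in an order that seldom moves backward. We then build one word that contains all such orders, and use positions in this word as levels.

### 4.1 Derivations with Few Descents

A *step* of a sequence of integers is a pair $(x,y)$ of consecutive entries. It *descends* across $c$ if $y\le c<x$, and it *ascends* across $c$ if $x\le c<y$. A sequence is *$k$-bounded* if its entries are distinct and at most $k$ steps descend across each cut.

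A *derivation* of a model $M$ is a listing $b_1,\dots,b_m$ of $M$, without repetitions, such that $b_t\in T_P(\{b_1,\dots,b_{t-1}\},M)$ for every $t$.

**Proposition 3.** *A model of width at most $k$ is an answer set by reduct iff it has a $k$-bounded derivation.*

### 4.2 A Word Containing All Bounded Sequences

We say that a word *contains* a sequence if the sequence is a subsequence of it, not necessarily a contiguous one. The reversal of $w$ is written $w^{\rm rev}$.

For an interval $I$ of $2^h$ integers, we define words $W_k(I)$ for all $k\ge0$. If $h=0$, then $W_k(I)$ is the single element of $I$. Otherwise, let $I'$ and $I''$ be the lower and upper halves of $I$, and put
$$
\begin{aligned}
U_j&=W_j(I'')\;W_j(I'')^{\rm rev}\;W_j(I')^{\rm rev}\;W_j(I'),\\
Z_0&=\text{the empty word},\qquad Z_{j+1}=Z_j\,U_j\,Z_j\,U_j\,Z_j,\\
W_k(I)&=W_k(I')\;Z_k\;W_k(I'').
\end{aligned}
$$
Intuitively, $U_j$ accommodates an excursion into the upper half followed by one into the lower half. Far-reaching excursions use up descents and leave fewer for the others. For this reason, $Z_k$ needs only a few copies of the expensive words $U_j$ with $j$ close to $k$.

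**Proposition 4.** *If $|I|=2^h$, then $W_k(I)$ contains every $k$-bounded sequence over $I$, and each letter occurs in it at most $4^k\binom{h+k}{k}$ times.*

### 4.3 The Characterization of Answer Sets

Let $h=\lceil\log n\rceil$ and
$$\lambda(n,k)=\min\Big\{n,\ 4^k\binom{h+k}{k}\Big\}.$$
If $\lambda(n,k)<n$, let $w=w_1\cdots w_N$ be $W_k(\{1,\dots,2^h\})$ with the letters greater than $n$ deleted. Otherwise, let $w$ consist of $n$ copies of $1\,2\cdots n$. In both cases $w$ contains every $k$-bounded sequence of atoms, and the lists
$$\Lambda_{n,k}(a)=\{t\mid w_t=a\}$$
have size at most $\lambda(n,k)$.

The same word gives a schedule for answer set checking. For a model $M$ of $P$, put
$$S_0=\emptyset,\qquad S_t=S_{t-1}\cup\big(\{w_t\}\cap T_P(S_{t-1},M)\big)\quad(1\le t\le N).$$
The next proposition is our main result.

**Proposition 5 (Well-Supportedness with Short Lists).** *Let $P$ be a program over $n$ atoms, with arbitrary c-atoms in heads and bodies. Let $M$ be a model of $P$ of width at most $k$. The following are equivalent:*

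1. *$M$ is an answer set by reduct of $P$;*
2. *$S_N=M$;*
3. *$M$ is weakly well-supported by a level mapping that respects $\Lambda_{n,k}$;*
4. *$M$ is weakly well-supported by some level mapping.*

For $k=0$ the lists are singletons, as for acyclic programs. For $k\ge n$ the hypothesis on the width always holds, and the lists have size $n$. The program $P_2$ of Example 2 needs at most $4\lceil\log n\rceil+4$ candidates per atom.

The programs $P$ and $\mathcal C(P)$ have the same models. Moreover, a mapping strongly well-supports $M$ for $P$ exactly when it weakly well-supports $M$ for $\mathcal C(P)$. Applying Proposition 5 to $\mathcal C(P)$ gives the following.

**Corollary 1.** *Let $M$ have width at most $k$ as a model of $\mathcal C(P)$. Then $M$ is an answer set by complement of $P$ iff it is strongly well-supported by a level mapping that respects $\Lambda_{n,k}$.*

We can also bound the number of combinations of list entries that are ever needed.

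**Proposition 6.** *There is a family of at most $(k+2)^{2n}$ level mappings, all respecting $\Lambda_{n,k}$, such that every answer set by reduct of width at most $k$, of every program over $\mathcal A$, is weakly well-supported by one of them. Every family with the latter property has at least $((k+1)!)^{\lfloor n/(k+1)\rfloor}$ members.*

## 5. Optimality of the Level Lists

The lists $\Lambda_{n,k}$ ignore the rules and allow for all c-atoms. In the worst case, little is gained by tailoring the lists to the program, or by restricting attention to normal programs.

**Proposition 7.** *Let $1\le k\le\log n$. There is a normal program $P$ over $n$ atoms such that $G_P$ has directed pathwidth at most $k$, and every system of level lists adequate for $P$ has size at least $(\log n/(16k))^k$.*

Let $q(n,k)$ be the least $q$ such that every program over $n$ atoms of width at most $k$ has adequate lists of size at most $q$.

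**Corollary 2.** *For $1\le k\le\log n$,*
$$\Big(\frac{\log n}{16k}\Big)^k\ \le\ q(n,k)\ \le\ \lambda(n,k)\ \le\ \Big(\frac{33\log n}{k}\Big)^k .$$
*In particular, $q(n,k)=\Theta(\log^k n)$ for each fixed $k$. For $k=k(n)$, we have $q(n,k)=n^{o(1)}$ iff $k=o(\log n)$.*

By Propositions 2 and 7, the same bounds hold with directed pathwidth in place of width.

## 6. Related Work and Discussion

### 6.1 Related Work

The semantics of Son et al. has been characterized by a generalized Gelfond-Lifschitz transformation (Shen, You, & Yuan, 2009) and by computations (Liu, Pontelli, Son, & Truszczyński, 2010). Shen et al. (2009) also study dependency graphs for c-atoms. Level mappings have been extended to rules built from general formulas (Shen et al., 2014). These works broaden or reformulate Proposition 1, whereas we restrict the levels it may use. The idea of measuring dependencies relative to a model comes from tightness on a set of literals (Erdem & Lifschitz, 2003).

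Ben-Eliyahu and Dechter (1994) bound the levels by the longest simple path in a strongly connected component. Later level rankings use a range given by the size of the component (Janhunen, 2006; Niemelä, 2008), as does their extension to monotone and convex aggregates (Janhunen, 2023). Both quantities are $\Theta(n)$ for the positive weights described at the end of Example 2.

The closest earlier work is the $T_P$-unfolding of normal programs by Eiter, Hecher, and Kiesel (2021, 2024). They evaluate a program along a fixed sequence of atoms that contains the simple paths of its dependency graph. Condition 2 of Proposition 5 adapts this idea to c-atoms.

They bound the number of occurrences of an atom by the *component-boosted backdoor size*. This measure is $1$ for acyclic graphs and $2$ for polytrees. It takes the maximum over strongly connected components, and it charges a factor $s+1$ for deleting $s$ vertices. Deleting $s$ vertices from the component of Example 2 leaves a component of the same form with $m'$ vertices, where $m'+1\ge(m+1)/(s+1)$. By induction, their measure is at least $(m+1)/2$ there, while our bound is logarithmic. On other graphs, such as the one in Example 1, their bound is the smaller.

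Sequences that contain all simple paths also arise in temporal graphs (Mertzios et al., 2019) and, for paths from one source, in non-adaptive shortest path algorithms (Eppstein, 2023). The case $k=1$ of our problem is close to that of permutations containing all layered patterns, whose minimum length is $\Theta(n\log n)$ (see Albert, Engen, Pantone, & Vatter, 2018). Our recurrences have a shape familiar from universal trees (Jurdziński & Lazić, 2017; Czerwiński et al., 2019). The derivation used for Proposition 3 follows the standard worklist rule of taking the smallest available item first.

### 6.2 Discussion

Our bounds concern integer levels taken from lists fixed in advance. Non-circularity can be encoded in other ways, for example by local orderings along a tree decomposition (Hecher, 2022) or by vertex elimination (Rankooh & Rintanen, 2022). Proposition 7 does not apply to these encodings. We do not claim smaller SAT translations, or a faster check of a single given model.

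The enumeration of the atoms is an input to the construction. Any enumeration may be used, provided that the width is measured with respect to it.

## 7. Conclusions and Future Work

For finite programs of fixed width $k$, the correspondence between answer sets and well-supported models holds with $O(\log^k n)$ candidate levels per atom. This is true for arbitrary c-atoms, and normal programs already require that many candidates in the worst case.

Two questions remain open. Our upper and lower bounds differ by a factor $2^{O(k)}$, and we do not know the leading constant even for $k=1$. It would also be useful to have a parameter that determines the best list size for each individual program, and thus subsumes both width and backdoor size.

## Appendix A

We begin with two lemmas. For a level mapping $\ell$ on $M$, let $M_{<t}=\{a\in M\mid\ell(a)<t\}$.

**Lemma 1.** *A mapping $\ell$ weakly well-supports a model $M$ iff $b\in T_P(M_{<\ell(b)},M)$ for every $b\in M$.*

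**Proof.** It suffices to show, for $t\ge1$, that $L(A,M)$ is defined and smaller than $t$ iff $M_{<t}\models_M A$.

Suppose that $X$ attains $L(A,M)<t$. Then $X\subseteq M_{<t}$ and $X\models_M A$, so $M_{<t}\models_M A$.

Conversely, suppose that $M_{<t}\models_M A$, and let $X=M_{<t}\cap A_d$. Then $X\in A_c$. If $X\subseteq I\subseteq M$, the sets $I$ and $I\cup M_{<t}$ agree on $A_d$, so $I\models A$. Hence $X\models_M A$. All levels in $X$ are below $t$, so $L(A,M)<t$. □

**Lemma 2.** *Let $\mathcal F$ and $\mathcal G$ be nonempty finite sets of nonempty sequences. Suppose that a word $z$ contains $\alpha\beta$ for all $\alpha\in\mathcal F$ and $\beta\in\mathcal G$. Then $z=z'z''$, where $z'$ contains every member of $\mathcal F$ and $z''$ contains every member of $\mathcal G$.*

**Proof.** Let $z'$ be the shortest prefix that contains every member of $\mathcal F$. Some $\alpha\in\mathcal F$ is contained in no shorter prefix. For this $\alpha$, every occurrence of $\alpha\beta$ in $z$ places $\beta$ after $z'$. □

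**Proposition 2.** *If an enumeration witnesses that $G_P$ has directed pathwidth at most $k$, then $P$ has width at most $k$ under that enumeration.*

**Proof.** Let $(a,A,b)$ be a dependency in a model $M$, witnessed by a rule $r$ and a reason $X\ni a$. By minimality of $X$, there is a set $I$ with $X\setminus\{a\}\subseteq I\subseteq M$ and $I\not\models A$. Since $X\subseteq I\cup\{a\}\subseteq M$, we have $I\cup\{a\}\models A$.

Thus $Y=(I\cup\{a\})\cap A_d$ is a solution of $A$, while $Y\setminus\{a\}=I\cap A_d$ is not. Moreover, $M\cap head(r)_d$ is a solution of $head(r)$ that contains $b$. Hence $a\to b$ is an edge of $G_P$. The dependencies descending across any one cut therefore have at most $k$ different targets. □

**Proposition 3.** *A model of width at most $k$ is an answer set by reduct iff it has a $k$-bounded derivation.*

**Proof.**

"$\Leftarrow$": If $b_1,\dots,b_m$ is a derivation of $M$, induction gives $\{b_1,\dots,b_t\}\subseteq T_P^t(\emptyset,M)$. So the iterates reach $M$.

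"$\Rightarrow$": Put $B_0=\emptyset$. As long as $T_P(B_{t-1},M)\setminus B_{t-1}$ is nonempty, let $b_t$ be its smallest element and let $B_t=B_{t-1}\cup\{b_t\}$. The process stops at a set $B_m\subseteq M$ with $T_P(B_m,M)\subseteq B_m$. By monotonicity, $B_m$ includes every $T_P^i(\emptyset,M)$. Hence $B_m=M$, and $b_1,\dots,b_m$ is a derivation.

Consider a step with $b_{t+1}<b_t$. By the choice of $b_t$, we have $b_{t+1}\notin T_P(B_{t-1},M)$. Take a rule $r$ that derives $b_{t+1}$ from $B_t$. It does not derive $b_{t+1}$ from $B_{t-1}$, so some $A_t\in pos(r)$ satisfies
$$B_t\models_M A_t\qquad\text{and}\qquad B_{t-1}\not\models_M A_t.\tag{1}$$
The set $B_t$ includes a reason for $A_t$, and by (1) this reason contains $b_t$. Thus $(b_t,A_t,b_{t+1})$ is a dependency in $M$.

By monotonicity, a given c-atom satisfies (1) for at most one $t$. The dependencies obtained from different steps therefore have distinct c-atoms, as well as distinct sources and distinct targets. By the assumption on the width, at most $k$ of them descend across any one cut. □

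**Proposition 4.** *If $|I|=2^h$, then $W_k(I)$ contains every $k$-bounded sequence over $I$, and each letter occurs in it at most $4^k\binom{h+k}{k}$ times.*

**Proof.** We use induction on $h$, for all $k$ simultaneously. Both claims are clear for $h=0$.

Let $h\ge1$, and let $\pi$ be a $k$-bounded sequence over $I$. Write
$$\pi=\alpha_0\,\beta_1\alpha_1\cdots\beta_m\alpha_m\,\beta_0,$$
where the $\alpha_i$ are sequences over $I'$, the $\beta_i$ are sequences over $I''$, and only $\alpha_0$ and $\beta_0$ may be empty. For $i\ge1$, each $\beta_i\alpha_i$ descends across the middle cut, so $m\le k$.

The contiguous parts $\alpha_0$ and $\beta_0$ are $k$-bounded. They are therefore contained in $W_k(I')$ and $W_k(I'')$, respectively. It remains to show that $Z_k$ contains $\beta_1\alpha_1\cdots\beta_m\alpha_m$, and to count occurrences.

1. *The lower excursions.* Rank $\alpha_1,\dots,\alpha_m$ by increasing minimum, and let $r_i\in\{1,\dots,m\}$ be the rank of $\alpha_i$. Let $D_j$ be the part of $\pi$ from the last entry of $\beta_j$ to the minimum of $\alpha_j$. Split $\alpha_i=\alpha'\alpha''$, where $\alpha'$ ends at the minimum $x$ of $\alpha_i$. No two of the parts $D_1,\dots,D_m,\alpha''$ share a step.

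   A step inside $\alpha_i$ can cross only cuts $c$ with $x\le c<\max I'$. Fix such a cut. For each of the $r_i$ indices $j$ with $r_j\le r_i$, the part $D_j$ starts above $c$ and ends at or below $c$, so it descends across $c$. Hence $\alpha''$ has at most $k-r_i$ descents across $c$, and $D_i$ has at most $k-r_i+1$.

   Crossings of $c$ alternate in direction, so $D_i$ has one ascent fewer than it has descents. Its subpart $\alpha'$ thus has at most $k-r_i$ ascents across $c$. It follows that both $(\alpha')^{\rm rev}$ and $\alpha''$ are $(k-r_i)$-bounded. By the induction hypothesis, $W_d(I')^{\rm rev}\,W_d(I')$ contains $\alpha_i$ for every $d\ge k-r_i$.

2. *The upper excursions.* Rank $\beta_1,\dots,\beta_m$ by decreasing maximum, with ranks $s_i$. Let $E_j$ be the part of $\pi$ from the maximum of $\beta_j$ to the first entry of $\alpha_j$. Split $\beta_i=\beta'\beta''$, where $\beta''$ starts at the maximum of $\beta_i$.

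   Fix a cut crossed by a step inside $\beta_i$. Each of the $s_i$ parts $E_j$ with $s_j\le s_i$ descends across it. As in step 1, $\beta'$ has at most $k-s_i$ descents across this cut, and $E_i$, which includes $\beta''$, has at most $k-s_i$ ascents. Hence $W_d(I'')\,W_d(I'')^{\rm rev}$ contains $\beta_i$ for every $d\ge k-s_i$.

3. *Combining the excursions.* Put $d_i=k-\min\{r_i,s_i\}$, so that $0\le d_i<k$. By steps 1 and 2, $U_{d_i}$ contains $\beta_i\alpha_i$. The $r_i$ are distinct and the $s_i$ are distinct, so no value occurs more than twice among the $d_i$.

   We claim that $Z_j$ contains every product of words $U_d$ with $d<j$ in which each index occurs at most twice. This is clear for $j=0$. For $j+1$, cut the product at its at most two factors $U_j$. Each of the at most three remaining pieces is contained in $Z_j$, so the product is contained in $Z_jU_jZ_jU_jZ_j$.

   Taking $j=k$, we see that $Z_k$ contains $U_{d_1}\cdots U_{d_m}$. Thus $W_k(I)$ contains $\pi$.

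4. *Counting occurrences.* For each $j<k$, the word $Z_k$ has $2\cdot3^{k-1-j}$ factors $U_j$. By the induction hypothesis, a letter occurs at most $2\cdot4^j\binom{h-1+j}{j}$ times in $U_j$. Its number of occurrences in $W_k(I)$ is therefore at most
$$4^k\binom{h-1+k}{k}+\sum_{j<k}4\cdot3^{k-1-j}\,4^j\binom{h-1+j}{j}\ \le\ 4^k\sum_{j=0}^k\binom{h-1+j}{j}=4^k\binom{h+k}{k}.\qquad\Box$$

### Proof of Proposition 5

$1\Rightarrow2$: By Proposition 3, $M$ has a $k$-bounded derivation $b_1,\dots,b_m$. The word $w$ contains it, say at positions $t_1<\dots<t_m$. We show by induction that $b_j\in S_{t_j}$. Indeed, $S_{t_j-1}$ includes $b_1,\dots,b_{j-1}$, so $b_j\in T_P(S_{t_j-1},M)$, and $w_{t_j}=b_j$. Since $S_N\subseteq M$, we obtain $S_N=M$.

$2\Rightarrow3$: For $b\in M$, let $\ell(b)$ be the least $t$ with $b\in S_t$. Then $w_{\ell(b)}=b$, so $\ell$ respects $\Lambda_{n,k}$. Also $M_{<\ell(b)}=S_{\ell(b)-1}$ and $b\in T_P(S_{\ell(b)-1},M)$. By Lemma 1, $\ell$ weakly well-supports $M$.

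$3\Rightarrow4$: This is immediate.

$4\Rightarrow1$: Lemma 1 and induction on $t$ give $M_{<t+1}\subseteq T_P^t(\emptyset,M)$. Hence the iterates reach $M$. □

### Proof of Proposition 6

For each $k$-bounded sequence $\pi$ of atoms, fix one occurrence of $\pi$ in $w$, and let $\ell_\pi$ send each entry to its position. Then $\ell_\pi$ respects $\Lambda_{n,k}$. If $\pi$ is a derivation of $M$, then $\ell_\pi$ weakly well-supports $M$ by Lemma 1. By Proposition 3, it suffices to count the $k$-bounded sequences.

Extend $\pi$ by an initial $0$ and a final $n+1$. Each cut is then crossed by at most $k$ descending steps and at most $k+1$ ascending steps. We describe the sequence by scanning $j=1,\dots,n$. Before $j$ is scanned, the description determines all steps between entries smaller than $j$. It also determines the lower endpoint and the direction of each step crossing the cut $j-1$.

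We record whether $j$ occurs and, if so, two further choices.

- Its predecessor is either larger than $j$ or the lower endpoint of one of these ascending steps. This gives at most $k+2$ options.
- Its successor is either larger than $j$ or the lower endpoint of one of these descending steps. This gives at most $k+1$ options.

These records maintain the invariant and, at the end, determine $\pi$. Hence there are at most $(1+(k+1)(k+2))^n\le(k+2)^{2n}$ sequences.

For the lower bound, form $\lfloor n/(k+1)\rfloor$ disjoint blocks of $k+1$ consecutive atoms. Let $b_1,\dots,b_n$ be obtained from $1,\dots,n$ by permuting atoms within blocks. The program with the fact $b_1$ and the rules $b_{t+1}\leftarrow b_t$ has the answer set $\mathcal A$. Its width is at most $k$, because descending dependencies stay inside blocks. A well-supporting mapping must increase along $b_1,\dots,b_n$, so different permutations require different mappings. □

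### Proof of Proposition 7

1. *From graphs to programs.* Let $G=(V,E)$ be a loop-free digraph with enumerated vertices. The normal program $P(G)$ has the rules
$$v\leftarrow s_v\quad(v\in V),\qquad\qquad v\leftarrow u,\ e_{uv}\quad((u,v)\in E).$$
For each *selector* $\sigma$, meaning an atom $s_v$ or $e_{uv}$, it also has the rules $\sigma\leftarrow not\ \sigma'$ and $\sigma'\leftarrow not\ \sigma$, where $\sigma'$ is a new atom. There are $3|V|+2|E|\le3|V|^2$ atoms. Enumerate the atoms outside $V$ first. The backward edges of the positive dependency graph are then exactly those of $G$.

   Let $u_1,\dots,u_m$ be a simple path of $G$. Take its vertices, the selectors $s_{u_1}$ and $e_{u_iu_{i+1}}$, and the atoms $\sigma'$ for all other selectors $\sigma$. This set is an answer set. The only rule for $u_{i+1}$ whose body it satisfies is $u_{i+1}\leftarrow u_i,e_{u_iu_{i+1}}$. Hence every mapping that weakly well-supports it increases strictly along the path.

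   Now let $\Lambda$ be adequate for $P(G)$. Sort the pairs $(t,v)$ with $v\in V$ and $t\in\Lambda(v)$ by $t$, breaking ties arbitrarily. Their second components form a word that contains every simple path of $G$, and in which each $v$ occurs $|\Lambda(v)|$ times.

2. *The graph.* Let $h\ge k$. We use $2^h$ consecutive blocks of vertices. Block $i$ is enumerated as
$$x_{i,1},\dots,x_{i,k},\ v_i,\ y_{i,1},\dots,y_{i,k}.$$
The graph $G$ has an edge from every vertex to every later vertex. It also has the backward edges $y_{i,j}\to x_{i,j}$ and $x_{i+1,j}\to y_{i,j}$. For fixed $j$, these backward edges form a strictly decreasing path, which we call *lane $j$*. Each lane crosses each cut at most once, so $G$ has directed pathwidth at most $k$.

3. *A family of paths.* Consider the intervals $I$ of block numbers obtained by repeatedly halving $\{1,\dots,2^h\}$. For $0\le j\le k$, we define a set $\mathcal F(I,j)$ of paths. For $I=\{i\}$, its only member is $v_i$. For $I$ with lower half $I'$ and upper half $I''$, it consists of
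   - all $\alpha\beta$ with $\alpha\in\mathcal F(I',j)$ and $\beta\in\mathcal F(I'',j)$, and
   - if $j\ge1$, all $\beta\gamma\alpha$ with $\beta\in\mathcal F(I'',j-1)$ and $\alpha\in\mathcal F(I',j-1)$, where $\gamma$ is the part of lane $j$ from $y_{\max I,\,j}$ to $x_{\min I,\,j}$.

   By induction, each member begins and ends at vertices of the form $v_i$, stays within the blocks of $I$, and avoids the lanes numbered above $j$. The parts being concatenated are therefore disjoint and joined by forward edges. So every member is a simple path of $G$.

4. *Counting occurrences.* Put $g(d,j)=\sum_{i=0}^{j}\binom di2^{d-i}$. We claim that, if $|I|=2^d$ and a word $z$ contains every member of $\mathcal F(I,j)$, then the letters $v_i$ with $i\in I$ occur at least $g(d,j)$ times in total in $z$.

   If $d=0$ or $j=0$, then $g(d,j)=2^d$, and the claim holds because each of these letters must occur. Let $d,j\ge1$. Two applications of Lemma 2 give factorizations $z=z_1z_2=z_3z_4$ with the following properties.
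   - $z_1$ contains all of $\mathcal F(I',j)$, and $z_2$ contains all of $\mathcal F(I'',j)$.
   - $z_3$ contains all of $\mathcal F(I'',j-1)$, and $z_4$ contains all of $\mathcal F(I',j-1)$.

   By induction, $z_1$ has at least $g(d-1,j)$ occurrences of letters $v_i$ with $i\in I'$, and $z_2$ has at least as many with $i\in I''$. If $|z_3|\le|z_1|$, then $z_3$ is disjoint from $z_2$ and supplies $g(d-1,j-1)$ further occurrences with $i\in I''$. Otherwise, $z_4$ is disjoint from $z_1$ and supplies that many further occurrences with $i\in I'$. The total is at least
$$2g(d-1,j)+g(d-1,j-1)=g(d,j),$$
where the equality is Pascal's identity. This proves the claim.

   By step 1, every system adequate for $P(G)$ has size at least
$$\frac{g(h,k)}{2^h}\ \ge\ 2^{-k}\binom hk\ \ge\ \Big(\frac h{2k}\Big)^k.\tag{2}$$

5. *Choice of $h$.* If $\log n\le16k$, the asserted bound is at most $1$, and a program of facts suffices. Otherwise, take $h=\lceil(\log n)/4\rceil\ge k$. The number of atoms of $P(G)$ is at most
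$$3(2k+1)^2\,4^h\ \le\ 12(2k+1)^2\sqrt n\ \le\ 2^{8k}\sqrt n\ \le\ n.$$
Add facts over new atoms to reach exactly $n$ atoms. By (2), adequate lists have size at least $(\log n/(8k))^k$, which exceeds the asserted bound. □

### Proof of Corollary 2

The first inequality follows from Propositions 2 and 7, and the second from Proposition 5. For the third, note that $\lceil\log n\rceil+k\le3\log n$. Together with $\binom ak\le(ea/k)^k$, this gives
$$\lambda(n,k)\le\Big(\frac{12e\log n}{k}\Big)^k\le\Big(\frac{33\log n}{k}\Big)^k.$$
Since also $q(n,0)=1$, the claim for fixed $k$ follows.

If $k=x\log n$ with $0<x\le1$, the upper bound equals $n^{x\log(33/x)}$. This is $n^{o(1)}$ when $x\to0$.

Conversely, suppose that $k\ge\delta\log n$ for infinitely many $n$, where we may assume $0<\delta\le1/32$. For large such $n$, put $k'=\lfloor\delta\log n\rfloor\ge1$. Then $q(n,k)\ge q(n,k')\ge2^{k'}\ge n^\delta/2$. □
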